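\documentclass[letterpaper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{propo}{Proposition}

\def\prob{\mathbb P}
\def\E{\mathbb E}
\def\Tree{{\sf T}}
\def\ed{\stackrel{{\rm d}}{=}}
\def\hd{\widehat{h}}
\def\ud{\widehat{u}}
\def\hphi{\widehat{\phi}}

\title{\Large\bf Solving the tree model of Belief Propagation-guided decimation through direct counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decimation algorithms build a solution of a $k$-satisfiability formula one variable at a time. Montanari, Ricci-Tersenghi and Semerjian introduced a tree model of this process, and proved a recursion for the probability that the root is fixed or directly implied. Their proof combines warning propagation, the exactness of belief propagation on trees, and a broadcast construction of the uniform solution.

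Here we prove the same result, for every $k\ge 2$, clause density, fraction of fixed variables and finite depth, with none of these tools. We count all the solutions, then those that leave the root unfrozen, and divide. We also show that the recursion reduces to a scalar one, with an explicit error, when the density is at most $4^k/(8ek(k-1))$. All our results concern trees. We do not prove the conjectures that relate the model to the algorithm.
\end{abstract}

\section{Introduction}

A $k$-satisfiability formula is a list of clauses on binary variables $x_1,\dots,x_n$. Clause $a$ involves a set $\partial a$ of $k$ variables and comes with a bit $z(i,a)$ for each $i\in\partial a$. It is violated when $x_i=z(i,a)$ for all $i\in\partial a$, and a \emph{solution} is an assignment that violates no clause. The factor graph of the formula joins each clause to its variables. We assume $k\ge2$ throughout.

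Belief propagation (BP) guided decimation looks for a solution by repeating three steps:
\begin{enumerate}
\item Pick at random a variable that is not yet fixed.
\item Use BP to estimate its law in a uniform solution, given the earlier choices.
\item Fix the variable to a value drawn from this law.
\end{enumerate}
If the estimates were exact, the state of the algorithm would be a uniform solution $x$, revealed on a random set $U$ of variables. The revealed values imply others through unit clause propagation (UCP). A variable that is revealed or implied in this way is called \emph{frozen}.

Montanari, Ricci-Tersenghi and Semerjian \cite{MRS} computed the probability that the root of a random tree formula is frozen. Their paper labels no statement as a theorem, but this computation \cite[Lemma 4]{MRS}, with its version for a given tree \cite[Lemma 3]{MRS}, is the main result that it proves. Its predictions for the algorithm on large random formulae are drawn from this result under further hypotheses. They are conjectural there, and we do not prove them.

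In this paper we give a simpler proof of both lemmas, at full strength and with no appeal to outside results. The original argument generates a solution from the root downwards, and then follows warnings from the leaves upwards, under a law that depends on the value of each parent. We make a single upward pass. For a given value of the root, the number of solutions is a product over the clauses at the root, and so is the number of solutions with an unfrozen root. The recursion follows by taking ratios. As a complement, we give a rigorous error bound for the large $k$ approximation proposed in \cite{MRS}, at clause densities up to $4^k/(8ek(k-1))$.

Section \ref{sec:Back} defines the random tree and reviews earlier work. Section \ref{sec:Count} introduces the two counts and the idea of the proof. The main result is stated in Section \ref{sec:Tree} and the large $k$ estimate in Section \ref{sec:Large}. Section \ref{sec:Concl} compares the two proofs and lists what is left open. Complete proofs are in the appendix.

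\section{Random $k$-SAT and decimation: Background and related work}
\label{sec:Back}

In a uniformly random formula with $n$ variables and $\alpha n$ clauses, the depth $\ell$ neighborhood of a variable converges in law, as $n\to\infty$, to the following rooted tree $\Tree(\ell)$. The tree $\Tree(0)$ is a single variable. For $\ell\ge1$, the root of $\Tree(\ell)$ belongs to a Poisson number of clauses, of mean $\alpha k$. Each of them contains $k-1$ further variables, which are the roots of independent copies of $\Tree(\ell-1)$. All the bits $z(i,a)$ are independent and fair.

The proof in \cite{MRS} has three ingredients. The first is the equivalence of UCP with warning propagation, a message passing algorithm described in \cite{BMZ}. The second is the exactness of BP on trees \cite{KFL}. The third is the broadcast construction of a uniform solution, which Semerjian had used to study rearrangements on the same trees \cite{Sem}. Ricci-Tersenghi and Semerjian \cite{RS} later extended the computation to other constraint satisfaction problems. They also average warnings conditionally on the value of the root. We know of no other derivation of the result.

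Our proof owes something to two familiar calculations. Counting the solutions of a tree formula according to the value of the root is the dynamic programming behind BP; Krishnamurthy and Sumedha write it out for $k$-SAT in \cite{KS}. This is the first of our two counts. The probability of receiving no warning is written as a product over clauses in survey propagation \cite{BMZ}. A difference of two products, analogous to our $Z_s-N_s$, appears in the cavity equation for frozen fields of Dall'Asta, Ramezanpour and Zecchina \cite[Eq.~(27)]{DRZ}. What we add is that, for the model of \cite{MRS}, both counts can be done exactly on one product space, and that this gives the whole result.

Rigorous work on decimation in random formulae uses other methods. Coja-Oghlan \cite{CO} proved that, for large $k$, BP-guided decimation fails above a constant multiple of $2^k/k$. Coja-Oghlan and Pachon-Pinzon \cite{CP} located phase transitions of the idealized process, also for large $k$. For XORSAT, the predictions of \cite{RS} were confirmed by Chatterjee et al.\ \cite{XOR}. Finally, a recent preprint of He, Li and Yang \cite{HLY} establishes an averaged form of the local convergence conjectured in \cite{MRS}, for large $k$ and below the condensation threshold. None of these results is used below.

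\section{A simple counting procedure}
\label{sec:Count}

\subsection{Unit clause propagation}

Let $x$ be a solution of a formula and $U$ a set of variables. UCP starts by assigning the value $x_i$ to each $i\in U$. Whenever a clause has exactly one unassigned variable, and the others fail to satisfy it, that variable is \emph{directly implied} and receives the satisfying value. Since $x$ is a solution, every value assigned in this way agrees with $x$, by induction. Hence no contradiction occurs, and the set $W$ of frozen variables is the smallest set that contains $U$ and is closed under the following rule, for all clauses $a$ and all $i\in\partial a$:
\begin{equation}
\text{if $j\in W$ and $x_j=z(j,a)$ for all $j\in\partial a\setminus i$, then $i\in W$.}
\label{eq:Rule}
\end{equation}

Now let $T$ be a formula whose factor graph is a finite tree, rooted at a variable $\rho$. The \emph{children} of a clause $a$ at the root are the variables $j\in\partial a\setminus\rho$. Deleting $\rho$ and its clauses leaves one tree $T_j$ for each child $j$. We regard it as a formula in its own right, with root $j$ and fixed set $U\cap T_j$. Given a solution of each $T_j$, call a root clause $a$
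\begin{itemize}
\item \emph{tight}, if $x_j=z(j,a)$ for each of its children $j$;
\item \emph{forcing}, if it is tight and each of its children $j$ is frozen in $T_j$.
\end{itemize}
Neither notion involves the value of the root.

\begin{lemma}\label{lem:Root}
In any solution of $T$, the root is frozen if and only if $\rho\in U$ or some root clause is forcing.
\end{lemma}

\subsection{Two counts}

For $s\in\{0,1\}$, let $Z_s$ be the number of solutions of $T$ with $x_\rho=s$. Let $N_s$ be the number of those in which $\rho$ is not frozen. We shall see that $Z_s>0$, and we \emph{define}
\begin{equation}
h^s=\frac12\log\frac{Z_{1-s}}{Z_s}\,,\qquad
\hd^s=1-\frac{N_s}{Z_s}\,.
\label{eq:Def}
\end{equation}
Equivalently, if $\mu$ is the uniform law on the solutions of $T$,
\begin{equation}
\mu(x_\rho=s)=\frac{1-\tanh h^s}{2}\,,\qquad
\mu(x_\rho=s,\ \rho\text{ frozen})=\frac{1-\tanh h^s}{2}\,\hd^s\,.
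\label{eq:Meaning}
\end{equation}

\subsection{Intuitive picture}

Choose solutions of the subtrees freely, and try to give the root the value $s$. This yields a solution unless a clause that $s$ does not satisfy is tight. A root outside $U$ is then unfrozen unless a clause that $s$ does satisfy is forcing. Each root clause thus has one event to avoid, and different clauses look at different subtrees. This is why both counts factorize.

For example, take the single clause $x_\rho\vee x_1\vee x_2$ with $U=\{1,2\}$. One of the four assignments of the children makes it tight, and also forcing. Thus $Z_0=N_0=3$, $Z_1=4$ and $N_1=3$. The root is frozen with probability $1/7$.

\section{The tree model and its analysis}
\label{sec:Tree}

The effect of one clause is described by the map $C$ that sends $k-1$ pairs $(h_j,\hd_j)\in\mathbb R\times[0,1]$ to the pair $(u,\ud)$ given by
\begin{equation}
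u=-\frac12\log\Big(1-\prod_{j}\frac{1-\tanh h_j}{2}\Big)\,,\qquad
\ud=\prod_{j}\frac{1-\tanh h_j}{2}\,\hd_j\,.
\label{eq:Clause}
\end{equation}

We begin with a given tree. Let $D_s$ be the set of root clauses with $z(\rho,a)=s$, that is, those not satisfied by $x_\rho=s$. For a child $j$ of $a$, let $(h_j,\hd_j)$ be the pair (\ref{eq:Def}) of the tree $T_j$, taken at the value $z(j,a)$. Let $(u_a,\ud_a)$ be the image under $C$ of the pairs of the children of $a$. Put $\zeta=0$ if $\rho\in U$, and $\zeta=1$ otherwise.

\begin{lemma}\label{lem:Count}
For every finite rooted tree formula and every set $U$, the counts $Z_0$ and $Z_1$ are positive, and for $s\in\{0,1\}$
\begin{equation}
h^s=\sum_{a\in D_s}u_a-\sum_{a\in D_{1-s}}u_a\,,\qquad
\hd^s=1-\zeta\prod_{a\in D_{1-s}}(1-\ud_a)\,.
\label{eq:Var}
\end{equation}
Consequently
\begin{equation}
\mu(\rho\text{ frozen})=\sum_{s\in\{0,1\}}\frac{1-\tanh h^s}{2}
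\Big\{1-\zeta\prod_{a\in D_{1-s}}(1-\ud_a)\Big\}\,.
\label{eq:Single}
\end{equation}
\end{lemma}

This contains \cite[Lemma 3]{MRS}. Indeed, root the tree at any variable $i\notin U$. Equations (\ref{eq:Clause}) and (\ref{eq:Var}), applied to every subtree, are the equations of \cite{MRS} for the messages $(h_{j\to a},\hd_{j\to a})$ and $(u_{a\to j},\ud_{a\to j})$ directed towards $i$. They determine these messages from the leaves upwards. The messages are therefore our pairs, and (\ref{eq:Single}) with $\zeta=1$ is the formula of that lemma.

We turn to the random tree. Define the laws of two sequences of random pairs by $(u,\ud)_0=(0,0)$ and, for $\ell\ge0$,
\begin{align}
(h,\hd)_\ell&\ed\Big(\sum_{i=1}^{l_+}u_i^+-\sum_{i=1}^{l_-}u_i^-\,,\ \
1-\zeta\prod_{i=1}^{l_-}(1-\ud_i^-)\Big)\,,
\label{eq:DE1}\\
(u,\ud)_{\ell+1}&\ed C\big((h_1,\hd_1),\dots,(h_{k-1},\hd_{k-1})\big)\,.
\label{eq:DE2}
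\end{align}
Here $l_\pm$ are Poisson with mean $\alpha k/2$, the bit $\zeta$ equals $0$ with probability $\theta$, the pairs $(u_i^\pm,\ud_i^\pm)$ have the law of $(u,\ud)_\ell$, and the pairs $(h_j,\hd_j)$ have the law of $(h,\hd)_\ell$. All of these are independent. We write $\E_\ell$ for expectation over $(h,\hd)_\ell$. The main result of \cite{MRS} is the following.

\begin{theorem}[{\cite[Lemma 4]{MRS}}]\label{thm:Main}
Let $k\ge2$, $\alpha\ge0$, $\theta\in[0,1]$, and let $\ell\ge0$ be an integer. Draw $\Tree(\ell)$ and a uniform solution of it. Independently, place each variable in $U$ with probability $\theta$. Then the root is frozen with probability
\begin{equation}
\phi_\ell(\theta)=\E_\ell\big[(1-\tanh h)\,\hd\,\big]\,.
\label{eq:Main}
\end{equation}
\end{theorem}

\section{The large $k$ regime}
\label{sec:Large}

This section plays no part in the proof of Theorem \ref{thm:Main}. Set $\lambda=\alpha k/2^k$. For $\theta\in[0,1]$, let $\hphi(\theta)$ be the smallest fixed point in $[0,1]$ of
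\[
G_\theta(y)=1-(1-\theta)\,e^{-\lambda y^{k-1}}\,.
\]
Extend $\hphi$ by $0$ for $\theta<0$ and by $1$ for $\theta>1$. The appendix of \cite{MRS} argues heuristically that $\hphi$ approximates the fraction of frozen variables for large $k$, because $h$ is then small. For the tree model, that idea leads to a bound that is uniform in the depth.

\begin{propo}\label{pro:Large}
Let $k\ge2$ and $\delta=8e\,\alpha k\,4^{-k}$, and assume $(k-1)\delta\le1$. For all $\theta\in[0,1]$ and $\ell\ge0$ there is $\eta\in[-\delta,\delta]$ such that
\begin{equation}
1-\phi_{\ell+1}(\theta)=(1+\eta)(1-\theta)\,e^{-\lambda\phi_\ell(\theta)^{k-1}}\,.
\label{eq:Scalar}
\end{equation}
Moreover
\begin{equation}
\hphi(\theta-\delta)\le\liminf_{\ell\to\infty}\phi_\ell(\theta)
\le\limsup_{\ell\to\infty}\phi_\ell(\theta)\le\hphi(\theta+\delta)\,.
\label{eq:Sandwich}
\end{equation}
\end{propo}

The assumption holds for all $\alpha\le2^k\log2$ once $k\ge11$. On the scale $\alpha=O(2^k/k)$ relevant to decimation, the shift $\delta$ is $O(2^{-k})$.

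\section{Conclusions and future directions}
\label{sec:Concl}

Like the original proof, ours is an induction on the tree followed by an average over the Poisson degrees. The saving lies in what the induction needs. Warning propagation and its equivalence with UCP \cite[Lemma 1]{MRS} give way to the few lines that prove Lemma \ref{lem:Root}. The exactness of BP is no longer an input: it is the first half of (\ref{eq:Var}), and comes from the same count as the second half. The broadcast construction disappears, because we never need the law of the children given their parent.

Proposition \ref{pro:Large} does not show that $\phi_\ell(\theta)$ converges as $\ell\to\infty$, and it gives no control of the slope in $\theta$. Both would be needed to locate the first density at which the limiting curve has a vertical tangent, which \cite{MRS} predicts to be asymptotic to $e\,2^k/k$. Proving that the actual algorithm follows the tree model up to that density is a harder problem, on which we claim no progress.

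\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:Root}]
Every application of rule (\ref{eq:Rule}) in a subtree $T_j$ is also valid in $T$, so a forcing clause freezes the root. Conversely, suppose that $\rho\notin U$ and that no root clause is forcing. Let $W'$ be the union of the frozen sets of the $T_j$. It contains $U$ and is closed under the rule for the clauses of the subtrees. A root clause cannot add a child to $W'$, because $\rho\notin W'$. It cannot add $\rho$, because it is not forcing. Hence $W\subseteq W'$ and the root is not frozen.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Count}]
By induction on the depth, the counts $Z_0,Z_1$ of each $T_j$ are positive, so the pairs $(h_j,\hd_j)$ are defined and the $u_a$ are finite. Let $\Omega$ be the product of the solution sets of the $T_j$ (a single point if the root has no clauses), and let $\prob$ be the uniform law on $\Omega$. Its coordinates are independent uniform solutions. By (\ref{eq:Meaning}) for the subtrees and the definition (\ref{eq:Clause}),
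\[
\prob\{a\text{ is tight}\}=1-e^{-2u_a}\,,\qquad
\prob\{a\text{ is forcing}\}=\ud_a\,.
\]
An element of $\Omega$, completed by $x_\rho=s$, solves $T$ exactly when no clause of $D_s$ is tight. In that case no clause of $D_s$ is forcing either. By Lemma \ref{lem:Root}, the root is then unfrozen exactly when $\zeta=1$ and no clause of $D_{1-s}$ is forcing. Distinct root clauses depend on disjoint sets of coordinates, whence
\[
Z_s=|\Omega|\prod_{a\in D_s}e^{-2u_a}>0\,,\qquad
N_s=\zeta\,|\Omega|\prod_{a\in D_s}e^{-2u_a}\prod_{a\in D_{1-s}}(1-\ud_a)\,.
\]
Substituting in (\ref{eq:Def}) gives (\ref{eq:Var}). Summing the second identity of (\ref{eq:Meaning}) over $s$ gives (\ref{eq:Single}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
We show by induction that, for each $s\in\{0,1\}$, the pair $(h^s,\hd^s)$ of $(\Tree(\ell),U)$ has the law of $(h,\hd)_\ell$. For $\ell=0$ both are $(0,1-\zeta)$. For $\ell\ge1$, condition on $\zeta$, on the root clauses and on all their bits $z(\cdot,a)$. The subtrees, with their fixed sets, are independent copies of the model of depth $\ell-1$. The induction hypothesis covers both values of $z(j,a)$, so the $(h_j,\hd_j)$ are independent copies of $(h,\hd)_{\ell-1}$. By (\ref{eq:DE2}), the $(u_a,\ud_a)$ are independent copies of $(u,\ud)_\ell$, whatever the conditioning. By Poisson thinning, $|D_s|$ and $|D_{1-s}|$ are independent Poisson variables of mean $\alpha k/2$, and they are independent of $\zeta$. So (\ref{eq:Var}) becomes (\ref{eq:DE1}), which completes the induction.

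The second identity of (\ref{eq:Meaning}) now has expectation $\frac12\E_\ell[(1-\tanh h)\hd\,]$ for each $s$. Adding the two gives (\ref{eq:Main}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:Large}]
By (\ref{eq:DE1}), $h$ is distributed as a sum of a Poisson number, of mean $\alpha k$, of independent copies $u_i$ of $u$ with independent fair signs. In particular $\E_\ell\tanh h=0$.

We first show that $v_\ell=\E_\ell\tanh^2h$ never exceeds $\delta$. We have $v_0=0$. Suppose $v_\ell\le\delta$, take $(u,\ud)$ at level $\ell+1$, and put $S=1-e^{-2u}$. By (\ref{eq:Clause}) we have $0\le\ud\le S$ and, since $(1+\delta)^{k-1}\le e$,
\begin{equation}
\alpha k\,\E S^2=\alpha k\Big(\frac{1+v_\ell}{4}\Big)^{k-1}\le\frac{\delta}{2}\,.
\label{eq:S}
\end{equation}
Concavity gives $S\ge(1-e^{-2})\min(1,u)$, so that $\min(1,u^2)\le2S^2$. Using $\tanh^2h\le\min(1,h^2)$ and averaging over the signs first,
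\[
v_{\ell+1}\le\E\min\Big(1,\sum_iu_i^2\Big)\le\alpha k\,\E\min(1,u^2)\le2\alpha k\,\E S^2\le\delta\,.
\]
Thus $v_\ell\le\delta$ and (\ref{eq:S}) hold for all $\ell$.

Next let $\Pi=\prod_{i=1}^{l_-}(1-\ud_i^-)$ be the product in (\ref{eq:DE1}) at level $\ell+1$. Theorem \ref{thm:Main} and (\ref{eq:Clause}) give $\E\ud=(\phi_\ell/2)^{k-1}$. The generating function of the Poisson law, with (\ref{eq:S}) and $\delta\le1$, yields
\[
\E\Pi=e^{-\lambda\phi_\ell^{k-1}}\,,\qquad
\frac{{\rm Var}\,\Pi}{(\E\Pi)^2}=e^{(\alpha k/2)\,\E[\ud^2]}-1\le e^{\delta/4}-1\le\delta\,.
\]
Since $\tanh h$ is centered and $\zeta$ is independent of $(h,\Pi)$,
\[
1-\phi_{\ell+1}=\E\big[(1-\tanh h)\,\zeta\,\Pi\big]
=(1-\theta)\big(\E\Pi-{\rm Cov}(\tanh h,\Pi)\big)\,.
\]
By the Cauchy--Schwarz inequality the covariance is at most $\delta\,\E\Pi$ in absolute value. This proves (\ref{eq:Scalar}).

Finally, for $t\in[0,1]$ the map $G_t$ is continuous and nondecreasing from $[0,1]$ to itself. Its iterates starting from $t=G_t(0)$ therefore increase to $\hphi(t)$. If $\theta+\delta\le1$, then (\ref{eq:Scalar}) gives $\phi_{\ell+1}\le G_{\theta+\delta}(\phi_\ell)$. If $\theta-\delta\ge0$, it gives $\phi_{\ell+1}\ge G_{\theta-\delta}(\phi_\ell)$. Since $\phi_0=\theta$, iterating these inequalities proves the corresponding bounds in (\ref{eq:Sandwich}). In the remaining cases the bound equals $1$ or $0$, and holds because $\phi_\ell$ is a probability.
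\end{proof}

\end{document}
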